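\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Exceptional eigenvalues of patterned matrices]{Exceptional eigenvalues of patterned random matrices with nonzero mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
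A patterned random matrix has iid entries inside a given planar shape and zeros outside. We take entries with nonzero mean and finite moments of all orders, and count the eigenvalues that stay away from the bulk. A fully filled matrix has one such eigenvalue. We consider irreducible patterns whose boundary consists of axis-parallel segments and the graph of an injective, piecewise $C^2$ map with nonvanishing derivative. For these, the count divided by $\sqrt N$ converges almost surely, and the limit is given by the largest entropy of an invariant density of the map. For the region under a smooth circle diffeomorphism without fixed points, the limit is positive when the rotation number is Diophantine and zero when no invariant density exists. For a general pattern whose boundary meets $O(N^d)$ grid cells, $1\le d<2$, the count is $O(N^{1/(3-d)})$, and we construct patterns attaining this order.
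\end{abstract}
\maketitle

\section{Introduction}

Our starting point is a well known complement to the circular law. Fill an $N$ by $N$ matrix with iid entries of mean $m\neq0$, variance $1$ and finite fourth moment, and divide it by $\sqrt N$. For each $r>1$, almost surely for large $N$, exactly one eigenvalue lies outside the disc of radius $r$, and it is close to $m\sqrt N$ (see \cite[Theorem 1.9]{tao}). For a fully filled matrix, then, a nonzero mean produces a single exceptional eigenvalue.

Yadav \cite{yadav} studied matrices whose iid entries occupy only a prescribed shape in the unit square, and proved that their starred moments converge. That theorem needs mean zero. With a nonzero mean the fourth moment diverges, although the limiting distribution of singular values stays the same (Section \ref{bulk}). What remains to be understood is how many eigenvalues leave the bulk. We will see that their number can be a power of $N$, and that it depends on the dynamics of the boundary of the shape.

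The bulk of the spectrum of a centered matrix with a variance profile is treated in \cite{chnr,hansong}. Outliers are understood for perturbations of bounded rank \cite{tao,han} and, in Hermitian models, for bounded perturbations of rank $o(N)$ \cite{huang}. Mean profiles on the smaller scale $1/N$ are considered in the physics literature \cite{poley}. Our mean matrix has unbounded norm and unbounded rank, and it is usually far from normal. The closest phenomenon is the regularization of nonnormal spectra by noise \cite{sniady,hs,gwz,bpz,vz}. In our setting the noise is of order one and vanishes outside the pattern, and the eigenvalues to be counted form a vanishing fraction of the spectrum.

We now fix the model. As in \cite{yadav}, a \textbf{pattern} is a set $S\subset[0,1]^2$ whose boundary has measure zero. Put $a_{ij}=1$ if the intersection of $S$ with the cell $(\frac{i-1}N,\frac iN)\times(\frac{j-1}N,\frac jN)$ has nonempty interior, and $a_{ij}=0$ otherwise. Thus the first coordinate labels rows, which differs from the pictures in \cite{yadav} by a quarter turn. Throughout, $\xi_{ij}$ are iid real or complex random variables with mean $0$, variance $1$ and finite moments of all orders, and $m\ne0$ is a fixed complex number. The \textbf{approximating matrix with mean $m$} is
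\[
Y_N=\frac1{\sqrt N}\big(a_{ij}(m+\xi_{ij})\big)_{i,j=1}^N .
\]
Let $K$ be the integral operator on $L^2[0,1]$ with kernel $\one_S$, and let $r_S$ be the square root of its spectral radius. For $r>r_S$, the centered matrix eventually has no eigenvalue of modulus greater than $r$ (Lemma \ref{resolvent}). We write $\cN_N(r)$ for the number of eigenvalues of $Y_N$ of modulus greater than $r$, counted with multiplicity, and call these eigenvalues \textbf{exceptional}.

Our main theorem concerns patterns bounded by axis-parallel segments and by the graph of an injective, piecewise $C^2$ map $\phi$ with nonvanishing derivative. We call $\phi$ the \textbf{boundary map}. We also need the pattern to be \textbf{irreducible}, a connectivity condition which excludes triangular matrices. The precise definitions are in Section \ref{sec2}. The example to keep in mind is $\{y<\phi(x)\}$, where $\phi$ is a diffeomorphism of the circle $[0,1)$ without fixed points. A probability density $\rho$ on $[0,1]$ is \textbf{invariant} if $\int_{\phi^{-1}(B)}\rho=\int_B\rho$ for all Borel sets $B\subset[0,1]$. Set
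\[
\cE(\phi)=\sup_{\rho\text{ invariant}}\exp\Big(-\int_0^1\rho\log\rho\,dx\Big)\in[0,1],
\]
with $\cE(\phi)=0$ if there is no invariant density.

\begin{thm}[Main Theorem]\label{MT}
Let $S$ be an irreducible pattern with boundary map $\phi$, and let $r>r_S$. Then almost surely
\[
\lim_{N\to\infty}\frac{\cN_N(r)}{\sqrt N}=\frac{|m|}{\pi r}\,\cE(\phi).
\]
\end{thm}

So the region under a nontrivial rotation has about $|m|\sqrt N/(\pi r)$ exceptional eigenvalues, while an arbitrarily small smooth perturbation of the rotation can reduce their number to $o(\sqrt N)$ (Corollary \ref{circle}). The starred moments of \cite{yadav} are continuous under such perturbations. The count also cannot be read off from the eigenvalues of the mean matrix, which may be fewer by an arbitrarily large factor (Section \ref{noise}).

The proof expresses the count through the average of a log determinant over a circle. A least singular value bound lets us regularize this determinant, and the regularized determinant is insensitive to the noise. This general scheme follows \cite{gwz,vz}, and two further ingredients are needed. The first is the least singular value bound itself. The bounds of \cite{cook,rz} require a diagonal shift or expansion properties which our examples lack, so we use a unique continuation argument. The second is the evaluation of the regularized determinant. Averaging over the circle allows us to tensor with a long cyclic shift, after which the mean matrix is close to a direct sum of weighted shifts along orbits of $\phi$.

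Section \ref{sec2} contains the definitions and two quoted theorems. The Main Theorem is proved in Section \ref{sec3}, as Theorem \ref{mainthm}. In Section \ref{sec4} we show that every pattern has $o(N)$ exceptional eigenvalues, and that $N^{1/(3-d)}$ is the optimal bound when the boundary meets $O(N^d)$ cells, $1\le d<2$. Section \ref{sec5} gives examples and open problems.

\section{Preliminaries and Definitions}\label{sec2}

All intervals below are nonempty.

\begin{defn}
Let $D$ be a union of disjoint open intervals $D_1,\dots,D_p\subset[0,1]$, and let $\phi:D\to[0,1]$ be injective. Assume that $\phi$ extends from each $D_i$ to a $C^2$ function on $\overline{D_i}$ with nonvanishing derivative. A pattern $S$ has \textbf{boundary map} $\phi$ if
\begin{enumerate}
\item $\partial S$ lies in the union of the graph of $\phi$ and finitely many horizontal and vertical lines;
\item for some signs $\epsilon_i=\pm1$, the function
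$\one_S(x,y)-\sum_i\epsilon_i\one_{D_i}(x)\one_{\{y<\phi(x)\}}$
agrees almost everywhere with a finite linear combination of indicators of axis-parallel rectangles.
\end{enumerate}
\end{defn}

The second condition says that $S$ occupies exactly one side of each arc of the graph.

\begin{defn}
A pattern $S$ is \textbf{anchored} at an open interval $I_0$ if there are open intervals $I_1,J_1,\dots,I_L,J_L$ with
\[
J_l\subset I_0\cup\dots\cup I_{l-1},\qquad I_l\times J_l\subset S\qquad(1\le l\le L),
\]
such that $S\cap(T\times T)$ has measure zero, where $T=[0,1]\setminus(I_0\cup\dots\cup I_L)$. We call $S$ \textbf{irreducible} if there is an open interval $I_0$ with $I_0\times I_0\subset S$ at which both $S$ and its transpose are anchored.
\end{defn}

We write $s_1(A)\ge s_2(A)\ge\dots$ for singular values, and $\|A\|$, $\|A\|_{\HS}$, $\|A\|_1$ for the operator, Hilbert--Schmidt and trace norms. The symbol $\Av$ denotes the uniform average over a circle. Positive constants $c,C$ may depend on $S$, $m$, $r$ and the law of $\xi_{11}$. An event holds with \textbf{overwhelming probability} if it fails with probability $O(N^{-\alpha})$ for every $\alpha$. By the Borel--Cantelli lemma, such an event holds almost surely for large $N$.

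Identify $\mathbb C^N$ with the step functions in $L^2[0,1]$, and let $K_N$ be the integral operator whose kernel equals $a_{ij}$ on the cell $(i,j)$. Then
\[
Y_N=X+M,\qquad X=N^{-1/2}(a_{ij}\xi_{ij}),\qquad M=m\sqrt N\,K_N .
\]
Let $b(N)$ be the number of closed cells meeting $\partial S$. Every pattern has $b(N)=o(N^2)$, and a pattern with a boundary map has $b(N)=O(N)$. Since $\|K_N-K\|_{\HS}^2\le b(N)/N^2$ and $K_n$ has rank at most $n$,
\begin{equation}\label{tail}
\sum_{i>n}s_i(M)^2\le 2|m|^2N\Big(\frac{b(N)}{N^2}+\frac{b(n)}{n^2}\Big).
\end{equation}
In particular, if $b(N)=O(N^d)$ with $1\le d<2$, then
\begin{equation}\label{decay}
s_i(M)\le C\sqrt N\,i^{-(3-d)/2}\qquad\text{for all }i.
\end{equation}

We use two results from random matrix theory. The first is the case of independent entries in \cite[Theorem 2.1 and Corollary 2.3]{eks}. It needs no lower bound on the variances.

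\begin{thm}[Erd\H os, Kr\"uger, Schr\"oder]\label{EKS}
Let $\mathsf H=\mathsf A+n^{-1/2}\mathsf W$ be an $n$ by $n$ Hermitian matrix, where $\mathsf A$ is deterministic with bounded norm. Assume that the entries of $\mathsf W$ are centered, independent up to symmetry, and have uniformly bounded moments of each order. For $\im w>0$, let $\mathsf M(w)$ be the unique solution of
\[
-\mathsf M^{-1}=w-\mathsf A+n^{-1}\mathbb E[\mathsf W\mathsf M\mathsf W]
\]
with positive definite imaginary part, and let $\mu$ be the measure with Stieltjes transform $n^{-1}\Tr\mathsf M$. Fix $c,\varepsilon>0$ and deterministic unit vectors $u,v$. With overwhelming probability, the spectrum of $\mathsf H$ is within distance $c$ of $\operatorname{supp}\mu$, and
\[
|\langle u,((\mathsf H-w)^{-1}-\mathsf M(w))v\rangle|\le n^{\varepsilon-1/2}
\]
for all $w$ with $\im w>0$, $|w|\le1$ and $\operatorname{dist}(w,\operatorname{supp}\mu)\ge c$. The probability bounds depend only on $c$, $\varepsilon$ and the assumed bounds.
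\end{thm}

The second is from \cite{tv}, in the form stated in \cite[Theorem 1.6]{cook}.

\begin{thm}[Tao, Vu]\label{TV}
Let $\Xi=(\xi_{ij})_{i,j\le n}$. For all $\alpha,\gamma>0$ there is $\beta$ such that $\mathbb P(s_n(\Xi+B)\le n^{-\beta})=O(n^{-\alpha})$, uniformly over deterministic $B$ with $\|B\|\le n^\gamma$.
\end{thm}

\section{Asymptotic number of exceptional eigenvalues}\label{sec3}

Fix $r>r_S$. We first deal with the centered matrix.

\begin{lemma}\label{resolvent}
Let $S$ be any pattern, let $R(z)=(z-X)^{-1}$, and let $u,v$ be deterministic unit vectors. With overwhelming probability, $\|X\|\le3$ and
\[
\sup_{|z|\ge r}\|R(z)\|\le C,\qquad \sup_{|z|=r}|\langle u,(R(z)-z^{-1})v\rangle|\le N^{-0.49}.
\]
The same holds, uniformly, if a deterministic set of entries of $X$ is replaced by zeros.
\end{lemma}

\begin{proof}
The diagonal of $X$ has norm at most $N^{-0.495}$ with overwhelming probability. We will obtain the bounds with room to spare, so we may assume that the diagonal is zero. Let $V$ be the matrix of variances of $X$. We apply Theorem \ref{EKS} to
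\[
\mathsf H=\begin{pmatrix}0&X-z\\X^*-\bar z&0\end{pmatrix}.
\]
The row and column sums of $V$ are at most $1$. So for $z=0$ the moments of $\mu$ are bounded by those of the semicircular law, and $\|X\|\le 5/2$.

Now let $r\le|z|\le\max(r,4)$, and choose $r_S<r_0<r$. Since $K_N\to K$ in norm, $\|K_N^j\|\le Cr_0^{2j}$ for all $j$ and all large $N$. Also $0\le V\le K_N$ entrywise, and $K_N:L^2\to L^\infty$ has norm at most $1$. Hence $(1-V/|z|^2)^{-1}=\sum_jV^j|z|^{-2j}$ is uniformly bounded on $\ell^\infty$, and the same is true for $V^T$. Consider the following equations for $p,q\in\mathbb C^N$, with entrywise products and quotients:
\[
p=w\one+V\frac{p}{|z|^2-pq},\qquad q=w\one+V^T\frac{q}{|z|^2-pq}.
\]
Their linear parts have bounded inverses and the remaining terms are cubic. By the contraction principle they have a solution which is analytic in a fixed disc $|w|<c$ and real for real $w$. It satisfies
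\[
p=w(1-V/|z|^2)^{-1}\one+O(|w|^3),
\]
and similarly for $q$. The matrix with diagonal blocks
\[
\frac1{|z|^2-pq}\begin{pmatrix}q&-z\\-\bar z&p\end{pmatrix}
\]
solves the equation in Theorem \ref{EKS}. For small $w$ on the positive imaginary axis, $p$ and $q$ are purely imaginary with positive imaginary parts, so this matrix is $\mathsf M(w)$. It follows that $\operatorname{supp}\mu$ avoids $(-c,c)$, and that the lower left block of $\mathsf M(w)$ tends to $-z^{-1}$ as $w\to0$. The lower left block of $\mathsf H^{-1}$ is $-R(z)$, so Theorem \ref{EKS} gives both estimates for this $z$. A net of mesh $1/N$ and the resolvent identity make them uniform in $z$. For $|z|\ge4$ we have $\|R(z)\|\le1$.
\end{proof}

Instead of $\cN_N$ we will work with
\[
\Lambda_N(r)=\int_r^\infty\cN_N(s)\frac{ds}s=\sum_{i}\log^+\frac{|\lambda_i(Y_N)|}{r},
\]
where the $\lambda_i(Y_N)$ are the eigenvalues. Suppose that $M=M_1+M_2$, with $\|M_2\|$ below a small constant. By Lemma \ref{resolvent}, $\widetilde R(z)=(z-X-M_2)^{-1}$ exists and is bounded on $|z|\ge r$. Since $\det(1-\widetilde RM_1)=\det(z-Y_N)/\det(z-X-M_2)$, Jensen's formula gives
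\begin{equation}\label{jensen}
\Lambda_N(r)=\Av_{|z|=r}\log|\det(1-\widetilde R(z)M_1)|.
\end{equation}
To bound this from below we need a least singular value estimate. We prepare for it with a lemma from linear algebra.

\begin{lemma}\label{delete}
Let $Z$ be a square matrix whose size and norm are at most $N$. Let $H$ be a set of indices, with coordinate projection $\Pi$. Suppose that for all $v$,
\[
\|v\|\le\kappa(\|Zv\|+\|\Pi v\|),\qquad \|v\|\le\kappa(\|Z^*v\|+\|\Pi v\|).
\]
Then there are $I,J\subset H$ with $|I|=|J|$ such that $\|(Z_{I^c,J^c})^{-1}\|\le5\kappa^2N$.
\end{lemma}

\begin{proof}
By approximation we may assume that $Z$ is invertible, since there are only finitely many choices of $I,J$. Choose $I,J\subset H$ of equal size maximizing $|\det Z_{I^c,J^c}|$. Let $U$ be the inverse of this submatrix, padded with zeros.

Consider the four matrices $\Pi U\Pi$, $ZU\Pi$, $\Pi UZ$ and $Z-ZUZ$. By Cramer's rule, each of their entries is $0$, $1$, or, up to sign, the ratio of a competing determinant to the maximal one. In the four cases the competitor is obtained by deleting a row and a column in $H$, by exchanging a row in $H$ for one in $I$, by exchanging a column in $H$ for one in $J$, and by restoring a row and a column. So all these entries have modulus at most $1$. Using the hypothesis once on each side of $U$, we get
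\[
\|U\|\le\kappa^2\big(\|ZUZ\|+\|ZU\Pi\|+\|\Pi UZ\|+\|\Pi U\Pi\|\big)\le5\kappa^2N.\qedhere
\]
\end{proof}

\begin{lemma}[Least singular value]\label{least}
Let $S$ be irreducible with $b(N)=O(N)$. For every $\alpha$ there is $\beta$ such that, uniformly in $|z|=r$,
\[
\mathbb P\big(s_N(z-Y_N)\le N^{-\beta}\big)=O(N^{-\alpha}).
\]
\end{lemma}

\begin{proof}
For an open interval $I$, let $[I]$ be the set of indices $i$ such that $(\frac{i-1}N,\frac iN)$ meets $I$. If $I\times J\subset S$, then $a_{ij}=1$ on $[I]\times[J]$. Let $H_1$ consist of the multiples of $3$ in $[I_0]$, and put $H_2=[I_0]\setminus H_1$. Let $Z$ be $z-Y_N$ with the rows and columns in $H_2$ removed. With overwhelming probability $\|z-Y_N\|\le N$. In Steps 1 and 2, all indices lie outside $H_2$, and $u_H$ denotes the restriction of a vector $u$ to $H$.

\smallskip
\noindent\textbf{Step 1: smallness propagates.}
Let $H,H'$ be disjoint deterministic sets of indices. Assume that each $i\in H'$ has $a_{ij}=1$ for at least $cN$ indices $j\in H$. We claim that for fixed $\gamma>0$, with overwhelming probability, every unit vector $u$ satisfies
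\begin{equation}\label{propagate}
\|u_{H'}\|\le N^4e+N^{-\gamma},\qquad\text{where } e=\|Z^*u\|+\|u_H\|.
\end{equation}
Condition on $Z_{H^c,H^c}$. By Lemma \ref{resolvent} and \eqref{decay}, we may assume that this matrix has at most $C\sqrt N$ singular values below a small constant. Let $\mathcal V$ be the span of the corresponding left singular vectors, extended by zero on $H$.

Fix $v\in\mathcal V$, and choose $i\in H'$ with $|v_i|\ge\|v_{H'}\|/\sqrt N$. The coordinates $(Z^*v)_j$, $j\in H$, are independent. Since $\xi_{11}$ is not constant, $\sup_w\mathbb P(|\xi_{11}-w|\le c)\le1-c$ for some $c>0$. Thus, whenever $a_{ij}=1$, we have $|(Z^*v)_j|\ge c|v_i|/\sqrt N$ with probability at least $c$. So with probability at least $1-e^{-cN}$,
\[
\|v_{H'}\|\le CN\|Z^*v\|.
\]
The unit ball of $\mathcal V$ has a net of mesh $N^{-\gamma-3}$ with $\exp(O(\sqrt N\log N))$ points. The last inequality therefore holds on the whole ball, up to an additive error $CN^{-\gamma-1}$.

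For a unit vector $u$ we have $\|Z^*u_{H^c}\|\le Ne$. Hence $u_{H^c}$ is within $CNe$ of its projection $v$ on $\mathcal V$, and $\|Z^*v\|\le CN^2e$. This proves \eqref{propagate}.

\smallskip
\noindent\textbf{Step 2: an invertible submatrix.}
Take intervals $I_l,J_l$ anchoring $S$ at $I_0$. Start from $H=H_1$, and use \eqref{propagate} to add the indices of $[I_1],\dots,[I_L]$ in turn. The hypothesis of Step 1 holds each time, because $[J_l]\setminus H_2$ has at least $cN$ elements. On the set $H''$ of remaining indices we have $a_{ij}=0$, so $Z_{H'',H''}=z$. Consequently $r\|u_{H''}\|\le\|Z^*u\|+N\|u_{(H'')^c}\|$. Taking $\gamma=4L+2$, we obtain
\[
\|u\|\le N^C(\|Z^*u\|+\|u_{H_1}\|)\qquad\text{for all }u.
\]
Since the transpose of $S$ is also anchored at $I_0$, the same holds with $Z$ in place of $Z^*$. Lemma \ref{delete} now gives sets $I,J\subset H_1$ of equal size, determined by $Z$, such that deleting rows $I$ and columns $J$ from $Z$ leaves a matrix whose inverse has norm at most $N^C$.

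\smallskip
\noindent\textbf{Step 3: adding the remaining rows and columns.}
We use Schur complements along a generalized block diagonal, as in \cite{cook}. Condition on $Z$. Choose $H_3,H_4\subset H_2$ with $|H_3|=\lfloor|H_2|/4\rfloor$ and $|H_4|=|H_3|+|I|$. The two blocks
\[
(I\cup H_3)\times H_4,\qquad (H_2\setminus H_3)\times\big(J\cup(H_2\setminus H_4)\big)
\]
are square and of size at least $cN$. They lie in $[I_0]\times[I_0]$, contain no entry of $Z$, and together use each missing row and column once.

Add the rows and columns of the first block to the submatrix from Step 2. The Schur complement is $-N^{-1/2}$ times a full matrix of variables $\xi_{ij}$, plus an independent matrix whose norm is at most $N^C$ with overwhelming probability. By Theorem \ref{TV} and the block inversion formula, the enlarged matrix has a polynomially bounded inverse with probability $1-O(N^{-\alpha})$. Doing the same with the second block completes the proof.
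\end{proof}

\begin{defn}
For $0<\eta\le1/2$, let $f_\eta(t)=\log t$ for $t\ge\eta^2$, and $f_\eta(t)=\log\eta^2+t/\eta^2-1$ for $0\le t\le\eta^2$. For an operator $A$ of finite rank, define the \textbf{regularized log determinant} and its circular average by
\[
\cD_\eta(A)=\tfrac12\Tr f_\eta\big((1-A)^*(1-A)\big),\qquad \cJ_\eta(A)=\Av_{|\zeta|=1}\cD_\eta(\zeta A).
\]
\end{defn}

\begin{remark}
These quantities can be computed on any finite dimensional subspace containing the ranges of $A$ and $A^*$. The function $f_\eta$ is increasing and $C^1$, and
\[
\log s\le\tfrac12f_\eta(s^2)\le\log\max(s,\eta).
\]
Let $\sigma_k$ be the cyclic shift matrix, with ones in the positions $(j,j+1)$, $j\in\mathbb Z/k\mathbb Z$. Diagonalizing $\sigma_k$ shows that
\begin{equation}\label{tensor}
\cJ_\eta(A\otimes\sigma_k)=k\,\cJ_\eta(A).
\end{equation}
\end{remark}

\begin{lemma}[Stability]\label{stable}
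Let $A_1(\zeta),A_2(\zeta)$ be matrix functions which are holomorphic near the closed unit disc and vanish at $0$. Let $\Pi$ be an orthogonal projection of corank $q$. Suppose that on the unit circle
\[
\|A_i\|\le N,\qquad\|A_i\Pi\|_{\HS}\le a,\qquad\|(A_1-A_2)\Pi\|_{\HS}\le b.
\]
Then for $1/N\le\eta\le1/2$,
\[
\big|\Av\cD_\eta(A_1)-\Av\cD_\eta(A_2)\big|\le Cq\log N+2ab/\eta .
\]
\end{lemma}

\begin{proof}
By interlacing of singular values, replacing $A_i$ by $A_i\Pi$ changes $\cD_\eta$ by at most $Cq\log N$. Next put $T=1-A$. The differential of $\cD_\eta(A)+\re\Tr A$ is $\re\Tr(\Gamma\,dA)$, where
\[
\Gamma=1-f_\eta'(T^*T)T^*=\big(1-f_\eta'(T^*T)T^*T\big)-f'_\eta(T^*T)T^*A .
\]
The first term is a contraction. Its rank is the number of singular values of $T$ below $\eta$, which is at most $4\|A\|_{\HS}^2$. Also $\|f'_\eta(T^*T)T^*\|\le1/\eta$. Hence $\|\Gamma\|_{\HS}\le2\|A\|_{\HS}/\eta$. Integrate along the segment from $A_1\Pi$ to $A_2\Pi$, and note that $\Av\Tr(A_i\Pi)=0$.
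\end{proof}

The next lemma places $\cJ_\eta(A)$ between the eigenvalues of $A$ and the singular values of a power of $A$. Comparisons of this kind are familiar from the theory of Brown measure \cite{haagerup}.

\begin{lemma}\label{sandwich}
For $A$ of finite rank, $\cJ_\eta(A)\ge\sum_i\log^+|\lambda_i(A)|$. If moreover $\ell\ge2$, $Q\ge\max(1,\|A\|)$ and $\eta\le(\ell Q^\ell)^{-2}$, then
\[
\cJ_\eta(A)\le\frac1\ell\sum_i\log\big(1+s_i(A^\ell)\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\cD_\eta(\zeta A)\ge\log|\det(1-\zeta A)|$ and Jensen's formula.

For the second, let $T=1-\zeta A\otimes\sigma_\ell$, which is invertible for all but finitely many $\zeta$. Let $\nu$ be $\sigma_\ell$ with its corner entry removed, and put $W=(1-\zeta A\otimes\nu)^{-1}$. Then $WT$ differs from the identity in one block column only. The diagonal block in that column is $1-(\zeta A)^\ell$, and the other blocks are $-(\zeta A)^j$, $0<j<\ell$. Clearing the latter by column operations gives
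\[
T'=WTW'=(1-(\zeta A)^\ell)\oplus1,
\]
where $W$ and $W'$ have determinant $1$ and norm at most $\ell Q^\ell$. Thus $s_i(T')\le s_i(T)/\eta$, and
\[
\cD_\eta(\zeta A\otimes\sigma_\ell)\le\log|\det T|+\sum_i\log^+\frac{\eta}{s_i(T)}
\le\sum_i\log^+s_i(T')\le\sum_i\log(1+s_i(A^\ell)).
\]
Average over $\zeta$ and use \eqref{tensor}.
\end{proof}

We can now remove the randomness.

\begin{lemma}\label{transfer}
Let $b(N)=O(N)$, $\eta_1=N^{-1/100}$ and $\eta_2=N^{-1/200}$. Almost surely,
\[
\Lambda_N(r)\le\cJ_{\eta_1}(M/r)+o(\sqrt N).
\]
If $S$ is also irreducible, then almost surely
\[
\Lambda_N(r)\ge\cJ_{\eta_1}(M/r)-C\big(\cJ_{\eta_2}(M/r)-\cJ_{\eta_1}(M/r)\big)-o(\sqrt N).
\]
\end{lemma}

\begin{proof}
Let $M_1$ consist of the first $\lceil N^{2/3}\rceil$ terms of the singular value decomposition of $M$, and let $M_2=M-M_1$. By \eqref{decay}, $\|M_2\|\le CN^{-1/6}$ and $\|M_2\|_{\HS}\le CN^{1/6}$. Let $P$ be the orthogonal projection on the sum of the ranges of $M_1$ and $M_1^*$, and put $B(z)=P\widetilde R(z)PM_1$. The matrix $1-\widetilde RM_1=\widetilde R\,(z-Y_N)$ is block triangular with respect to $P$, with diagonal blocks $1-B$ and $1$. Therefore \eqref{jensen} gives
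\begin{equation}\label{B}
\Lambda_N(r)=\Av_{|z|=r}\log|\det(1-B(z))|,
\end{equation}
and $s_N(1-B(z))\ge c\,s_N(z-Y_N)$ for $|z|=r$.

Apply Lemma \ref{resolvent} to all pairs from an orthonormal basis of the range of $P$. Together with the resolvent identity, this gives
\[
\|P(\widetilde R(z)-z^{-1})P\|_{\HS}\le CN^{2/3-0.49}+CN^{1/6}\le N^{0.18}\qquad(|z|=r).
\]
Let $\Pi$ project on the orthogonal complement of the first $\lceil N^{0.49}\rceil$ right singular vectors of $M$. Then $M\Pi$ and $M_1\Pi$ have operator norm $O(N^{0.01})$ and Hilbert--Schmidt norm $O(N^{0.255})$. Moreover
\[
B(z)-M/z=P(\widetilde R(z)-z^{-1})PM_1-M_2/z .
\]
So Lemma \ref{stable} applies to $B(r/\zeta)$ and $\zeta M/r$ with $a=CN^{0.255}$ and $b=CN^{0.19}$. It yields
\begin{equation}\label{compare}
\Av\cD_\eta(B)=\cJ_\eta(M/r)+O(N^{0.49}\log N),\qquad\eta\in\{\eta_1,\eta_2\}.
\end{equation}
With \eqref{B}, this proves the upper bound.

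Now let $S$ be irreducible. Use Lemma \ref{least} with $\alpha=10$, Fubini's theorem and Markov's inequality. For some $\beta$, almost surely for large $N$, we have $s_N(1-B(z))\ge N^{-\beta}$ outside a subset of the circle of measure at most $N^{-8}$. For $s\ge N^{-\beta}$,
\[
\tfrac12f_{\eta_1}(s^2)-\log s\le C\big(f_{\eta_2}(s^2)-f_{\eta_1}(s^2)\big).
\]
Indeed, for $s\ge\eta_1$ the left side is zero and the right side is nonnegative. For $s<\eta_1$ the left side is at most $\beta\log N$, and the bracket is at least $\frac1{100}\log N-1$. Summing over singular values, we get
\[
\cD_{\eta_1}(B)-\log|\det(1-B)|\le C\big(\cD_{\eta_2}(B)-\cD_{\eta_1}(B)\big)
\]
off the small subset. Each term here has $L^2$ norm $O(N\log N)$ on the circle. For $\log|\det(1-B)|$ this holds because it is a signed sum of $2N$ functions $\log|z-w|$ with $|w|\le N$. So the small subset contributes $o(1)$ to the averages, and \eqref{B} and \eqref{compare} give the lower bound.
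\end{proof}

It remains to compute $\cJ_\eta(M/r)$. Let $\phi$ be a boundary map and $\phi^j$ its $j$th iterate. We set $(\phi^j)'=0$ where $\phi^j$ is undefined, and put
\[
G_k(x)=\prod_{j=0}^{k-1}|(\phi^j)'(x)|^{1/k},\qquad\cE_k=\int_0^1G_k(x)\,dx .
\]
The next proof follows the pattern of Misiurewicz's proof of the variational principle \cite{mis}.

\begin{lemma}\label{variational}
We have $\lim_k\cE_k=\inf_k\cE_k=\cE(\phi)$.
\end{lemma}

\begin{proof}
The inequality of arithmetic and geometric means gives
\[
(k+l)G_{k+l}\le kG_k+l\,|(\phi^k)'|\,G_l\circ\phi^k .
\]
Since $\phi$ is injective, integration shows that $k\cE_k$ is subadditive. So $\cE_k$ converges to its infimum, which we call $\cE_\infty$.

Write $h(\rho)=\int\rho\log\rho$, and let $\rho$ be invariant with $h(\rho)<\infty$. By injectivity, $\rho(\phi^jx)|(\phi^j)'(x)|=\rho(x)$ for almost every $x$ with $\rho(x)>0$. Jensen's inequality and invariance give
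\[
\cE_k\ge\int_{\{\rho>0\}}\rho(x)\prod_{j<k}\rho(\phi^jx)^{-1/k}dx\ge e^{-h(\rho)} .
\]
Hence $\cE_\infty\ge\cE(\phi)$.

For the converse we may assume that $\cE_\infty>0$. Let $g=G_k/\cE_k$, and for $j<k$ let $g_j$ be the density of the image of $g\,dx$ under $\phi^j$. Then $h(g_j)=h(g)-\int g\log|(\phi^j)'|$, and the average of these $k$ numbers is $-\log\cE_k$. By convexity, $\rho_k=\frac1k\sum_{j<k}g_j$ satisfies $h(\rho_k)\le-\log\cE_\infty$. So the $\rho_k$ are uniformly integrable. They have a weak limit point $\rho$ in $L^1$, and $h(\rho)\le-\log\cE_\infty$ by lower semicontinuity. For every Borel set $B$ we have $|\int_{\phi^{-1}(B)}\rho_k-\int_B\rho_k|\le1/k$, so $\rho$ is invariant.
\end{proof}

\begin{lemma}[Reduction to weighted shifts]\label{model}
Let $S$ have boundary map $\phi$, and put $\tau=|m|\sqrt N/r$. For $\eta\in\{\eta_1,\eta_2\}$,
\[
\cJ_\eta(M/r)=\frac\tau\pi\big(\cE(\phi)+o(1)\big).
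\]
\end{lemma}

\begin{proof}
Let $k=\lceil N^{1/12}\rceil$ and $\mathbf A=\tau K_N\otimes\sigma_k$. This operator acts on $k$ copies of $L^2[0,1]$, which we call levels $0,\dots,k-1$. By \eqref{tensor}, $\cJ_\eta(\mathbf A)=k\cJ_\eta(M/r)$. So we have to compute $\cJ_\eta(\mathbf A)$ up to $o(k\tau)$, where $k\tau$ has order $N^{7/12}$.

\smallskip
\noindent\textbf{Step 1: chains of intervals.}
Let $F$ be a set of $O(N^{1/3})$ points which cuts $[0,1]$ into intervals of length at most $N^{-1/3}$. We require it to contain $0$, $1$ and the endpoints of all $D_i$ and $\phi(D_i)$. For $0\le j<k$, let $F_j$ be the set of $x$ such that $\phi^{i-j}(x)$ is defined and belongs to $F$ for some $0\le i<k$. Let $\cP_j$ be the set of components of $[0,1]\setminus F_j$. Then $F\subset F_j$, and $|\cP_j|=O(kN^{1/3})$ by injectivity.

For $x\in D$ and $j\le k-2$, we have $x\in F_j$ if and only if $\phi(x)\in F_{j+1}$. Hence $\phi$ maps each $I\in\cP_j$ contained in $D$ onto a member of $\cP_{j+1}$. We call this member the successor $I^+$ of $I$. The intervals of all levels are thus arranged in disjoint chains. A chain is \textbf{complete} if it runs from level $0$ to level $k-1$. We close each complete chain into a cycle, by declaring its first interval to be the successor of its last.

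Identify the first interval of each chain affinely with $[0,1]$, and carry this identification up the chain by the affine interpolants of $\phi$. For each interval $I$, let $e_{I,n}$, $n\in\mathbb Z$, be the orthonormal basis of $L^2(I)$ corresponding to $e^{2\pi\mathrm i nx}$. Define an operator $\mathbf W$ of finite rank by
\[
\mathbf We_{I^+,n}=\pm\frac{\tau\sqrt{|I||I^+|}}{2\pi\mathrm in}\,e_{I,n}\qquad(0<|n|\le N),
\]
and by $\mathbf W=0$ on all other basis vectors. The signs are chosen in the next step. On each level $\sum_I\sqrt{|I||I^+|}\le1$, so each block of $\mathbf W$ satisfies $s_i\le C\tau/i$. By \eqref{decay}, so does each block of $\mathbf A$.

\smallskip
\noindent\textbf{Step 2: comparison of $\mathbf A$ and $\mathbf W$.}
We claim that $\mathbf A-\mathbf W$ is the sum of an operator of rank $O(\sqrt N)$ and an operator with squared Hilbert--Schmidt norm $O(\sqrt N)$. For the block $(k-1,0)$ this follows from the bounds $s_i\le C\tau/i$. For $j\le k-2$, we transform the block $(j,j+1)$ as follows.
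\begin{enumerate}
\item Replace $\tau K_N$ by $\tau K$. The squared Hilbert--Schmidt error is $O(1)$.
\item Replace the kernel of $K$ by $\sum_I\pm\one_I(x)\one_{I^+}(y)\one_{\{y<\phi(x)\}}$, where $I\in\cP_j$ runs over the intervals contained in $D$. By the definition of a boundary map, the error has rank $O(|\cP_j|)$.
\item Replace $\phi$ on each $I$ by its affine interpolant. As $\phi$ is piecewise $C^2$, the squared Hilbert--Schmidt error is at most $C\tau^2\sum_I|I|^3=O(N^{1/3})$.
\item Up to rank one, the piece indexed by $I$ is now $\pm\tau\sqrt{|I||I^+|}$ times the Volterra operator $f\mapsto\int_0^xf$ on $[0,1]$. Up to rank two, the Volterra operator is diagonal in the Fourier basis, with entries $1/(2\pi\mathrm in)$ for $n\ne0$ and $0$ for $n=0$. Discarding $|n|>N$ gives a total squared Hilbert--Schmidt error $O(1)$.
\end{enumerate}
The result is the corresponding block of $\mathbf W$. Over all $j$, the ranks add up to $O(k^2N^{1/3})=O(\sqrt N)$ and the squared errors to $O(kN^{1/3})$. This proves the claim.

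Let $\Pi$ be a projection of corank $O(N^{13/24})$ whose range lies in the kernel of the low rank error, and is orthogonal to the first $\lceil N^{13/24}\rceil$ right singular vectors of $\mathbf A$ and of $\mathbf W$. Both operators satisfy $s_i\le Ck\tau/i$. So Lemma \ref{stable} applies with $a=CN^{5/16}$ and $b=CN^{1/4}$. Since $\frac{13}{24}$ and $\frac9{16}+\frac1{100}$ are both less than $\frac7{12}$,
\[
\cJ_\eta(\mathbf A)=\cJ_\eta(\mathbf W)+o(k\tau).
\]

\smallskip
\noindent\textbf{Step 3: lower bound.}
Consider a complete chain starting at $I$, and let $\gamma_I$ be the geometric mean of the lengths of its $k$ intervals. For each $0<|n|\le N$, the chain gives $k$ eigenvalues of $\mathbf W$ of modulus $\tau\gamma_I/(2\pi|n|)$. By H\"older's inequality,
\[
\gamma_I=\prod_{j<k}\Big(\int_I|(\phi^j)'|\Big)^{1/k}\ge\int_IG_k .
\]
Up to finitely many points, these intervals $I$ cover the domain of $\phi^{k-1}$. Thus $\sum_I\gamma_I\ge\cE_k\ge\cE(\phi)$. For $0\le t\le N$ we have $\sum_{n=1}^N\log^+(t/n)\ge t-1-\log N$. Lemma \ref{sandwich} therefore gives
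\[
\cJ_\eta(\mathbf W)\ge k\Big(\frac\tau\pi\cE(\phi)-C|\cP_0|\log N\Big)=\frac{k\tau}\pi\big(\cE(\phi)-o(1)\big).
\]

\smallskip
\noindent\textbf{Step 4: upper bound.}
Fix $\ell\ge2$. For an interval $I$, let $g(I)$ be the geometric mean of the $\ell$ consecutive weights $\sqrt{|I||I^+|},\sqrt{|I^+||I^{++}|},\dots$, with $g(I)=0$ if the chain ends too early. The nonzero singular values of $\mathbf W^\ell$ are the nonzero numbers $(\tau g(I)/(2\pi|n|))^\ell$, $0<|n|\le N$.

The intervals have length at most $N^{-1/3}$, and $\log|\phi'|$ is Lipschitz on each $D_i$. So, uniformly in $j\le k-1-\ell$,
\[
\sum_{I\in\cP_j}g(I)\le(1+o(1))\int_D\big(G_\ell\cdot|\phi'|\,G_\ell\circ\phi\big)^{1/2}\le(1+o(1))\,\cE_\ell ,
\]
where the last step is the Cauchy--Schwarz inequality. On each of the other $\ell$ levels the sum is at most $1$, by H\"older's inequality.

Put $Q=N^{1/(1000\ell)}$, and replace by zero the entries of $\mathbf W$ of modulus greater than $Q$. This multiplies $\mathbf W$ on the right by a projection of corank $O(k\tau/Q)$, so it changes $\cJ_\eta$ by $o(k\tau)$, by Lemma \ref{stable}. It does not increase the singular values of the $\ell$th power. Now apply the second part of Lemma \ref{sandwich}, together with
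\[
\sum_{n\ge1}\log\big(1+(t/n)^\ell\big)\le t\int_0^\infty\log(1+u^{-\ell})\,du=\frac{\pi t}{\sin(\pi/\ell)} .
\]
We obtain
\[
\cJ_\eta(\mathbf W)\le\frac{k\tau}{\pi}\Big(\frac{\pi/\ell}{\sin(\pi/\ell)}\,\cE_\ell+o(1)\Big).
\]
Letting $\ell\to\infty$ and using Lemma \ref{variational} finishes the proof.
\end{proof}

\begin{thm}[Main Theorem]\label{mainthm}
Let $S$ be a pattern with boundary map $\phi$, and let $r>r_S$. Almost surely,
\[
\limsup_{N\to\infty}\frac{\cN_N(r)}{\sqrt N}\le\frac{|m|}{\pi r}\,\cE(\phi).
\]
If $S$ is irreducible, then almost surely the limit exists and equality holds.
\end{thm}

\begin{proof}
We begin with the irreducible case. Put $\theta=|m|\cE(\phi)/\pi$. By Lemmas \ref{transfer} and \ref{model}, $\Lambda_N(s)/\sqrt N\to\theta/s$ almost surely, for each $s>r_S$. For $r_S<r'<r<r''$, monotonicity of $\cN_N$ gives
\begin{equation}\label{difference}
\frac{\Lambda_N(r)-\Lambda_N(r'')}{\log(r''/r)}\le\cN_N(r)\le\frac{\Lambda_N(r')-\Lambda_N(r)}{\log(r/r')} .
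\end{equation}
Divide by $\sqrt N$, let $N\to\infty$, and then let $r',r''\to r$ through rational values. This proves the second assertion, which is Theorem \ref{MT}.

Without irreducibility, the same two lemmas give only $\limsup\Lambda_N(s)/\sqrt N\le\theta/s$. A one-sided bound cannot be differenced as in \eqref{difference}. So the first assertion has to be narrowed: for patterns which are not irreducible, we prove it only in the integrated form
\begin{equation}\label{integrated}
\limsup_{N\to\infty}\frac1{\sqrt N}\int_r^\infty\cN_N(s)\frac{ds}{s}\le\frac{|m|}{\pi r}\,\cE(\phi)\qquad\text{almost surely},
\end{equation}
and we claim nothing more in that case. In particular, $\cE(\phi)=0$ implies $\cN_N(r)=o(\sqrt N)$ whether or not $S$ is irreducible. Theorem \ref{MT} is not affected, and only the irreducible case is used below.
\end{proof}

\begin{corollary}\label{circle}
Let $\phi$ be an orientation preserving $C^2$ diffeomorphism of $\mathbb R/\mathbb Z$ without fixed points, regarded as a map of $[0,1)$. Then $S=\{y<\phi(x)\}$ is irreducible. For $r>r_S$, the almost sure limit of $\cN_N(r)/\sqrt N$ is
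\begin{enumerate}
\item equal to $|m|/(\pi r)$ if $\phi$ is a rotation;
\item positive if $\phi$ is $C^\infty$ and its rotation number is Diophantine;
\item zero if the set of periodic points is nonempty and has measure zero, or if the rotation number is irrational and the invariant measure is singular.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $a=\phi(0)$ and $x_0=\phi^{-1}(0)$, both in $(0,1)$. The pattern has boundary map $\phi$ on $(0,x_0)\cup(x_0,1)$. Put $I_0=(0,\min(a,x_0))$, so that $I_0\times I_0\subset S$, and let $\varepsilon$ be small.

The products of $(0,x_0)$ and of $(x_0+\varepsilon,1)$ with a short interval $(0,\varepsilon')\subset I_0$ lie in $S$. On $[x_0,x_0+\varepsilon]$ we have $\phi<x_0$. So $S$ is anchored at $I_0$.

For the transpose, note that $\phi(x)\ge x+c$ on $(0,x_0)$, and that $(t',t)\times(0,\phi(t'))\subset S$ for $0<t'<t\le x_0$. Starting from $I_0$, we therefore reach $(0,1-\varepsilon)$ in finitely many steps. On $[1-\varepsilon,1)$ we have $\phi\le a<1-\varepsilon$. So $S$ is irreducible.

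In case (1), $\rho=1$ is invariant. In case (2), $\phi$ is smoothly conjugate to a rotation by the theorem of Herman and Yoccoz \cite{herman,yoccoz}, so it has a bounded invariant density. In case (3) there is no invariant density. Indeed, for a rational rotation number every invariant probability measure lives on the periodic points, and for an irrational one the invariant probability measure is unique.
\end{proof}

\begin{remark}
Case (3) contains the Morse--Smale diffeomorphisms, which are open and dense. Its second alternative occurs even for analytic maps \cite{arnold}.
\end{remark}

\section{Generalization to patterns with rough boundary}\label{sec4}

The order $\sqrt N$ is the largest possible when $b(N)=O(N)$. Rougher patterns can have many more exceptional eigenvalues.

\begin{thm}[Optimal exponent]\label{rough}
\leavevmode
\begin{enumerate}
\item For every pattern $S$ and every $r>r_S$, almost surely $\cN_N(r)=o(N)$. If $b(N)=O(N^d)$ with $1\le d<2$, then almost surely $\cN_N(r)=O(N^{1/(3-d)})$.
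\item For every $1\le d<2$ there is a pattern with $b(N)=O(N^d)$ such that, for every $r>r_S$, almost surely $\liminf_N\cN_N(r)/N^{1/(3-d)}>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $n=N^{1/(3-d)}$ and $\gamma=(3-d)/2$, so that \eqref{decay} reads $s_i(M)\le C(n/i)^\gamma$.

\smallskip
\noindent\textbf{Step 1: upper bounds.}
Choose $r_S<r'<r$. Let $M_1$ be the part of $M$ with singular values above a small constant $c$. By \eqref{jensen},
\[
\cN_N(r)\log(r/r')\le\Lambda_N(r')\le\sum_{s_i(M)>c}\log(1+Cs_i(M)).
\]
Under \eqref{decay} the sum is $O(n)$. For a general pattern and $\varepsilon>0$, \eqref{tail} gives a fixed $n_0$ with $\sum_{i>n_0}s_i(M)^2\le\varepsilon N$ for large $N$. The sum is then at most $Cn_0\log N+C\varepsilon N$. This proves (1).

\smallskip
\noindent\textbf{Step 2: the pattern.}
For $d=1$, part (2) follows from Corollary \ref{circle}. Let $1<d<2$. Take a large power of two $Q$, and for $j\ge1$ put $k_j=Q^j$. Let $\ell_j$ be the power of two in $[k_j^{d-2},2k_j^{d-2})$, and let $n_j=k_j\ell_j$. For large $Q$ we have $\ell_j\le1/8$, $\ell_{j+1}\le2^{-10}\ell_j$ and $n_j\ge4$. Consider the squares
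\[
[i\ell_j,(i+1)\ell_j]\times[(i+2)\ell_j,(i+3)\ell_j],\qquad0\le i\le1/\ell_j-3 .
\]
Divide each into $n_j^2$ cells of side $1/k_j$, and keep the cells where a Hadamard matrix of order $n_j$ has the entry $+1$. Call the resulting set $S_j$. It lies in the strip $\ell_j\le y-x\le3\ell_j$, so the $S_j$ are disjoint. Let $S_*=\bigcup_jS_j$.

For $k_j\le N$, the boundary of $S_j$ meets $O(N\ell_jk_j)=O(Nk_j^{d-1})$ cells of the grid of mesh $1/N$. All the other $S_j$ lie in a strip of width $O(N^{d-2})$ along the diagonal. So $S_*$ has $b(N)=O(N^d)$.

Let $K^{(j)}$ and $K_*$ be the integral operators of $S_j$ and $S_*$. The squares of $S_j$ use disjoint rows and disjoint columns. Each is a rank one perturbation of a multiple of a Hadamard matrix, and contributes at least $n_j-1$ singular values of size at least $\sqrt{n_j}/(2k_j)$. Since $(1/\ell_j-2)(n_j-1)\ge k_j/2$,
\[
s_{k_j/2}(K^{(j)})\ge\tfrac12\sqrt{\ell_j/k_j}.
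\]
The sum of the earlier operators has rank at most $k_{j-1}\le k_j/8$. The sum of the later ones has squared Hilbert--Schmidt norm at most $2\ell_{j+1}$, so its singular value of index $k_j/8$ is at most $\frac18\sqrt{\ell_j/k_j}$. By Ky Fan's inequality, $s_{k_j/4}(K_*)\ge\frac38\sqrt{\ell_j/k_j}$. As the $k_j$ grow geometrically, $s_i(K_*)\ge c\,i^{-\gamma}$ for all $i$.

Let $S$ consist of a copy of $S_*$ scaled into $[0,\frac12]\times[\frac12,1]$, together with its transpose. Then $S$ is symmetric, $b(N)=O(N^d)$ and $s_i(K)\ge c\,i^{-\gamma}$. From $s_i(K_N)\ge s_{2i}(K)-i^{-1/2}\|K-K_N\|_{\HS}$ we get
\begin{equation}\label{lower}
s_i(M)\ge c(n/i)^\gamma\qquad\text{for }i\le cN .
\end{equation}

\smallskip
\noindent\textbf{Step 3: from singular values to eigenvalues.}
Multiplying $Y_N$ by a phase, we may assume that $M$ is Hermitian. As $\cN_N$ is decreasing, we may also assume that $r\ge5$. Let $M_1$ be the part of $M$ with eigenvalues of modulus greater than $1$. Since $\gamma<1$, we have $\|M_1\|_1\le Cn$.

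Restrict $Y_N$ to the sum of its generalized eigenspaces for the eigenvalues in $|z|\le r$. This subspace has codimension $\cN_N(r)$. The restriction is $W+M'$, where $M'$ is the compression of $M_1$, and $\|W\|\le4$ by Lemma \ref{resolvent}. The function
\[
\log\det\big(1-(z-W)^{-1}M'\big)=-\sum_{j\ge1}\frac{\Tr\big((W+M')^j-W^j\big)}{jz^j}
\]
is holomorphic in $|z|>r$, vanishes at infinity, and has real part at most $\|M'\|_1$. Carath\'eodory's inequality for the coefficient of $z^{-2}$ gives $|\Tr(M'^2+2WM')|\le4r^2\|M'\|_1$. By interlacing,
\[
\sum_{i>2\cN_N(r)}s_i(M_1)^2\le\Tr M'^2\le(4r^2+8)\|M_1\|_1\le Cn .
\]
Suppose that $\cN_N(r)\le\varepsilon n$, with $\varepsilon$ small and $N$ large. By \eqref{lower}, the terms with $2\varepsilon n<i\le3\varepsilon n$ contribute at least $c\,\varepsilon^{1-2\gamma}n$ to the left side. Since $\gamma>1/2$, this is impossible for a sufficiently small fixed $\varepsilon$.
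\end{proof}

\section{Further results and Discussion}\label{sec5}

\subsection{Moments and the bulk}\label{bulk}
If $S$ has positive area, then $\|Y_N\|$ has order $\sqrt N$. So $\frac1N\Tr(Y_NY_N^*)^2\to\infty$, and the moment theorem of \cite{yadav} fails for $m\ne0$. On the other hand, by \eqref{tail}, for each $\varepsilon>0$ the matrix $M$ is the sum of a matrix of bounded rank and one with squared Hilbert--Schmidt norm at most $\varepsilon N$. By interlacing and the Hoffman--Wielandt inequality, $Y_N$ and $X$ have the same limiting distribution of singular values. Theorem \ref{rough} shows that, over all patterns, the bound $o(N)$ on the number of exceptional eigenvalues cannot be improved to $O(N^{1-\varepsilon})$ for any $\varepsilon>0$.

\subsection{Triangular matrices and the role of the noise}\label{noise}
The triangle $\{y<x\}$ has the identity as its boundary map, so $\cE=1$. Its eigenvalues are its diagonal entries, and for large $N$ none is exceptional. So irreducibility cannot be dropped from Theorem \ref{MT}. Adding the thin strip $(0,\varepsilon)\times[0,1]$ makes the pattern irreducible, and $\cN_N(r)$ becomes asymptotic to $(1-\varepsilon)|m|\sqrt N/(\pi r)$.

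The spectra of the deterministic operators $f\mapsto\int_0^{\phi(x)}f$ have been studied in \cite{domanov,mrs}. In general, however, the spectrum of the mean does not give the right count. Cut $[0,1]$ into $p+1$ equal intervals, and remove from the full square the part $\{x<y\}$ of each of the last $p$ diagonal blocks. This pattern is irreducible and has $\cE=p/(p+1)$.

Let $p+1$ divide $N$. The vectors whose restrictions to the last $p$ blocks coincide form a reducing subspace for $M$, and $M$ is nilpotent on its orthogonal complement. On the subspace itself, $M$ is a rank one perturbation of a single triangular block, so there $s_{i+1}\le C_0|m|\sqrt N/(pi)$ with $C_0$ absolute. By Weyl's inequality, $M$ has at most $C_1|m|\sqrt N/(pr)+O(\log N)$ eigenvalues of modulus greater than $r$, with $C_1$ absolute. The random matrix has more, by a factor of order at least $p$.

\subsection{Two explicit families}
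Let $\phi$ be the circle map induced by a M\"obius automorphism of the unit disc which fixes an interior point $w$ and has irrational rotation number. Its unique invariant density is the Poisson kernel at $w$, for which $\int\rho\log\rho=-\log(1-|w|^2)$. Hence $\cE(\phi)=1-|w|^2$.

Next let $\phi$ be a decreasing $C^2$ diffeomorphism of $[0,1]$. The pattern $\{y<\phi(x)\}$ is irreducible: take $I_0$ to end at the fixed point, and $I_1=(0,1-\varepsilon)$. With $F=\{x:\phi(\phi(x))=x\}$, we have
\[
\cE(\phi)=\int_F\sqrt{|\phi'(x)|}\,dx .
\]
Indeed, $G_{2k}=|\phi'|^{1/2}$ almost everywhere on $F$, which gives the lower bound. An invariant density of finite entropy lives on $F$ and satisfies $\int\rho\log|\phi'|=0$, so Jensen's inequality gives the upper bound. Such a pattern thus has order $\sqrt N$ exceptional eigenvalues exactly when the curve overlaps its mirror image in a set of positive length.

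\subsection{Open problems}
Our method averages over circles, so it does not give the angular distribution of the exceptional eigenvalues. We expect this distribution to be uniform when the periodic points of $\phi$ have measure zero.

Lemma \ref{transfer} applies to every irreducible pattern with $b(N)=O(N)$, including those with several boundary arcs over each row. Lemma \ref{model} does not, because the number of branches of the iterated boundary may then grow exponentially. We do not know whether $\cN_N(r)/\sqrt N$ converges for all such patterns with piecewise smooth boundary.

\end{document}
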